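# The Price of Limited Adaptivity in Distributionally Robust Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (RL) is usually studied either with one fixed dataset or with unrestricted interaction. We determine what happens in between. The nominal model is a $d$-dimensional linear MDP with horizon $H$, the ambiguity set is $(s,a)$-rectangular, and $N$ samples per stage are collected in $k$ batches. Let $\omega(p)$ be the largest probability that the ambiguity set can give to an event of nominal probability $p$. For KL, $\chi^2$ and the Rényi divergences between them, at every radius and for $d\ge 3k+6$, the minimax suboptimality is of order

$$\min\Big\{H,\ \sqrt{H^3/n}+H^2\,\omega\big(n^{-(1-2^{-k})}\big)\Big\},\qquad n=\tilde\Theta(N/d^2).$$

Thus every additional batch helps. The $\chi^2$ rates are $N^{-1/4},N^{-3/8},N^{-7/16},\dots$, and about $\log_2\log_2N$ batches are needed to reach $N^{-1/2}$. For KL with radius $\rho$, the minimax suboptimality is asymptotic to $\binom H2\rho/((1-2^{-k})\log N)$. Our algorithm needs no coverage, completeness or dual-variable assumption, and it can be implemented without enumerating states. For soft state aggregation models, the hierarchy appears when $d$ reaches the order of $\log N$.

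## 1 Introduction

A policy trained on logged or simulated data is often deployed in a slightly different environment. Distributionally robust RL guards against this by optimizing the worst-case return over an ambiguity set around the nominal model. The standard ambiguity set is $(s,a)$-rectangular: each transition distribution may move independently within a divergence ball (Iyengar, 2005).

Large problems also require function approximation. Ma et al. (2022) observed that $(s,a)$-rectangular robust values are nonlinear in the features even when the nominal model is linear, so that projecting them can reverse the ranking of actions. They instead perturbed the latent factors of the model, which gives a $d$-rectangular set and restores linearity. Their offline guarantees for KL require data coverage and a known lower bound $\underline\beta$ on a dual variable, and they grow as $e^{H/\underline\beta}$.

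This leaves open whether the difficulty lies in the ambiguity set or in the way the data are collected. In practice, one can often collect data a few times, though not continually. We therefore ask:

*How well can a robust policy be learned in a linear MDP from $k$ batches of data?*

Our contributions are as follows.

1. We design **B**atched **D**istributionally **R**obust **V**alue **I**teration with **Q**uantile designs (BDRVI-Q). It handles $(s,a)$-rectangular balls of any divergence that obeys data processing and keeps rare events rare.
2. We prove a lower bound for every number of batches. For the divergences from KL to $\chi^2$, it matches the upper bound jointly in dimension, horizon, sample size and radius. For all other admissible divergences it matches within a factor $\sqrt H$.
3. We show that for large $N$ all stages can share the same $k$ batches, and we find the exact leading constant for KL. We also show that resets to previously seen states can replace a generative model.
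4. In the soft state aggregation model of Ma et al., we show that the $\chi^2$ hierarchy collapses for $d=o(\log N)$ and is fully present for $d\gtrsim k\log N$.

The table gives the resulting rates for fixed $d\ge3k+6$, $H$ and positive radius. Logarithmic factors are omitted, except in the KL row, which is an asymptotic equivalence.

| Ball | $\omega(p)$ as $p\to0$ | Minimax suboptimality with $k$ batches |
|---|---|---|
| KL | $\sim\rho/\log(1/p)$ | $\binom H2\rho\,/\,((1-2^{-k})\log N)$ |
| $\chi^2$ | $\asymp p^{1/2}$ | $N^{-(1-2^{-k})/2}$ |
| Rényi or Cressie–Read, order $\alpha>1$ | $\asymp p^{1-1/\alpha}$ | $N^{-\min\{1/2,\ (1-1/\alpha)(1-2^{-k})\}}$ |
| Bounded likelihood ratio (CVaR) | $\asymp p$ | $N^{-1/2}$ |

### 1.1 Related Work

**Robust MDP and RL:** Shi et al. (2023) give near-optimal tabular bounds for total variation and $\chi^2$. The tabular KL bounds of Y. Wang et al. (2026) depend on the smallest positive transition probability. Distribution-free rates for one-step problems are due to Duchi and Namkoong (2021) for Cressie–Read divergences and to Li (2026) for general $f$-divergences. In these problems each relevant distribution can be sampled directly, and one batch suffices.

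**Linear Function Approximation:** Tamar et al. (2014) study projected robust value iteration. Following Ma et al. (2022), $d$-rectangular sets were analyzed by Blanchet et al. (2023), Liu and Xu (2024) and H. Wang et al. (2024). Their results concern total variation, or KL with an assumption on the dual variable. Tang et al. (2025) replace the constraint by a penalty. For non-robust linear MDPs, Kitamura et al. (2023) obtain minimax rates with variance-weighted designs.

**Limited Adaptivity:** Doubly logarithmic batch counts are familiar from bandit regret (Perchet et al., 2016; Gao et al., 2019). There, adaptivity reduces the cost of exploration. Here exploration is free, and adaptivity reduces the noise. Zanette (2021) and Johnson et al. (2023) prove adaptivity gaps in non-robust RL under realizability assumptions weaker than a linear MDP. We know of no published result on the dependence of robust rates on the number of batches.

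**Techniques:** We use pessimism (Y. Jin et al., 2021), confidence bands for risk measures (Thomas and Learned-Miller, 2019), greedy core sets (Yin et al., 2022) and the total variance argument (Azar et al., 2013). The prefix property of our designs parallels online row sampling (Cohen et al., 2016). Other borrowed ideas are credited where they are used.

## 2 Preliminary

### 2.1 MDP Structure and Notations

We consider an episodic MDP with finite state and action spaces $\mathcal S,\mathcal A$, horizon $H\ge2$ and initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known, and the nominal transitions $P_h(\cdot\mid s,a)$ are unknown. We write $x,y$ for state-action pairs. The letters $c,C$ denote positive absolute constants. The notation $\tilde\Theta$ hides powers of $k$ and of logarithms of the problem parameters.

### 2.2 Distributionally Robust RL with Batches

Fix a divergence $D$ and a radius $\rho\ge0$, and let
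$$\sigma_P(V)=\inf\{\mathbb E_{P'}V:\ D(P'\|P)\le\rho\}.$$
The $(s,a)$-rectangular robust value of a Markov policy is given by $V^\pi_{H+1}=0$ and
$$V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\big[r_h(s,a)+\sigma_{P_h(\cdot|s,a)}(V^\pi_{h+1})\big].$$
Backward induction gives a deterministic optimal policy $\pi^*$ with value $V^*$. We set $\operatorname{SubOpt}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$.

A query $(h,x)$ returns an independent draw from $P_h(\cdot\mid x)$. The learner makes at most $N$ queries per stage and outputs a Markov policy. A *batch* is a list of queries chosen before any of its answers is seen. Batch sizes may be adaptive. We consider two protocols.

- **$k$ batches per stage.** The queries of each stage form at most $k$ batches. Batches of different stages may be interleaved arbitrarily.
- **$k$ batches in total.** All queries together form at most $k$ batches.

A dataset of $N$ trajectories from a prescribed behavior policy uses one batch per stage. Deploying $k$ successive policies uses $k$ batches per stage.

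### 2.3 Linear MDP

**Definition 2.1** (C. Jin et al., 2020). The MDP is *linear* with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if
$$P_h(E\mid x)=\phi(x)^\top\psi_h(E)\qquad\text{for all }E\subseteq\mathcal S.$$
Here $\psi_h$ is an unknown vector of signed measures, $\|\phi(x)\|_2\le1$ and $\|\psi_h(E)\|_2\le\sqrt d$. The model is a *soft state aggregation* if each $\phi(x)$ and each factor $\psi_{h,i}$ is a probability distribution.

Let $\mathfrak R_k(N)$ be the minimax value of $\mathbb E\operatorname{SubOpt}(\hat\pi)$ with $k$ batches per stage. The supremum is over all $d$-dimensional linear MDPs with horizon $H$ and any finite $\mathcal S,\mathcal A$. Let $\mathfrak R_k^{\rm tot}(N)\ge\mathfrak R_k(N)$ be its analogue for $k$ batches in total. The case $k=\infty$ means unrestricted adaptivity.

## 3 Motivating Example

Suppose an action leads to failure with nominal probability $p$. Its worst-case failure probability is
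$$\omega(p)=\max\{q:\ D(\operatorname{Ber}(q)\|\operatorname{Ber}(p))\le\rho\}.$$
For $\chi^2$ we have $\omega(p)\approx\sqrt{\rho p}$ near zero, so small probabilities must be estimated very accurately.

In a linear model, $p$ is extrapolated from other actions and inherits their noise. If those actions fail with probability $v$, then $n$ samples give accuracy about $\sqrt{v/n}$. The first batch may face $v\approx1$. Afterwards, the learner can recognize actions with $v\approx n^{-1/2}$ and query those. This heuristic suggests the accuracies
$$\eta_0=1,\qquad\eta_j=\sqrt{\eta_{j-1}/n},\qquad\text{that is,}\qquad\eta_j=\eta_j(n)=n^{-(1-2^{-j})}.\tag{1}$$
We will prove that (1) is attainable and cannot be improved.

No such improvement is guaranteed for $d$-rectangular sets. There, $\sigma_{P_h(\cdot|x)}$ is replaced by $\sum_i\phi_i(x)\sigma_{\psi_{h,i}}$, and it may be impossible to observe a factor at low noise.

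**Proposition 3.1.** *Let $D$ satisfy Assumption 4.1 below. There are two soft state aggregation models with the same features, which span $\mathbb R^4$ and do not depend on $N$, with the following property. Every fully adaptive learner has expected $d$-rectangular suboptimality at least $(H-1)\,\omega(N^{-1/2})/16$ on one of them.*

For $\chi^2$, the $d$-rectangular problem therefore stays at $N^{-1/4}$. We will see that the nonlinear $(s,a)$-rectangular problem reaches $N^{-3/8}$ with two batches.

## 4 Linear Function Approximation

### 4.1 Ambiguity Set Structure

**Assumption 4.1.** The divergence $D$ is defined on every finite set, has closed balls, and satisfies $D(P\|P)=0$. It obeys $D(P'W\|PW)\le D(P'\|P)$ for every Markov kernel $W$. Finally, $\lim_{p\to0}\omega(p)=\omega(0)=0$.

This assumption is in force throughout. It covers all $f$-divergences with $f(t)/t\to\infty$ and all Rényi divergences of order in $[1,\infty]$. It excludes total variation, which can move mass onto null events.

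The next lemma is a finite version of the representation of Kusuoka (2001).

**Lemma 4.1.** *There is a family $\mathcal G$ of concave nondecreasing functions $g:[0,1]\to[0,1]$, with $g(0)=0$, $g(1)=1$ and $\sup_{g\in\mathcal G}g=\omega$, such that the following holds. If $V\ge0$ has distribution function $F$ under $P$, then*
$$\sigma_P(V)=\sigma(F):=\min_{g\in\mathcal G}\int_0^\infty\big(1-g(F(t))\big)\,dt.$$
*Under some worst-case $P'$, the distribution function of $V$ is $g\circ F$ for a $g\in\mathcal G$.*

In particular, $\omega$ is nondecreasing, $\omega(p)\ge p$, and $\omega(p)/p$ is nonincreasing. Hence $\omega$ is continuous. Data processing also gives $P'(E)\le\omega(P(E))$ for every $P'$ in the ball.

The sampling error that remains under unlimited adaptivity is governed by
$$\Xi(n)=\sup_{1/n\le p<1}\frac{\omega(p)-p}{\sqrt{np(1-p)}}.$$
Call an $f$-divergence *regular* if $f\in C^2(0,\infty)$, $f''$ is positive and nonincreasing, and $tf''(t)$ is nondecreasing. Examples are KL, $\chi^2$ and the Cressie–Read divergences between them, whose balls are also Rényi balls.

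**Lemma 4.2.** *A regular divergence satisfies Assumption 4.1, and $\Xi(n)\le4\omega(1/n)$ for all $\rho\ge0$ and $n\ge4$.*

### 4.2 Distributionally Robust Value Iteration

Robust values are not linear in $\phi$, but
$$F_x(t)=P_h(\hat V_{h+1}\le t\mid x)$$
is linear in $\phi(x)$ for each $t$. We estimate all these probabilities and apply Lemma 4.1. The difficulty is that the low-noise pairs differ from one threshold $t$ to another, and a separate design for each threshold would be too expensive.

Given integers $n\ge4$, $k\ge1$ and a confidence level $\delta\in(0,1)$, set
$$\lambda=(32dn)^{-2},\qquad\kappa=\lceil2d\log_2(2/\lambda)\rceil,\qquad\beta=(32\sqrt{\kappa n})^{-1},$$
$$\mathcal L=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\},\qquad K=2k|\mathcal L|\kappa,\qquad M=\lceil\beta^{-2}\log(4kKnH^2/\delta)\rceil.$$
Values are rounded down to multiples of $1/n$. The *thresholds* of stage $h$ are the multiples of $1/n$ in $[0,H-h)$.

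**Scans.** For a set $\mathcal C$ of pairs, let $\Lambda_{\mathcal C}=\lambda I+\sum_{y\in\mathcal C}\phi(y)\phi(y)^\top$. We say that $\mathcal C$ *covers* $x$ if $\|\phi(x)\|_{\Lambda_{\mathcal C}^{-1}}\le1$. A *scan* goes through an ordered list of pairs and keeps each pair that is not covered by those already kept.

**Bands.** A *group* consists of $M$ queries at one pair $y$. It gives an empirical estimate $\hat F_y(t)$ of $F_y(t)$. Let $\Theta(t)$ be the set of $\vartheta\in[-\sqrt d,\sqrt d]^d$ such that every group collected at this stage satisfies
$$\phi(y)^\top\vartheta\in[0,1],\qquad\Big|\arcsin\sqrt{\phi(y)^\top\vartheta}-\arcsin\sqrt{\hat F_y(t)}\Big|\le\beta.$$
This set is a polytope. If it is empty, replace it by the whole cube. With $t'$ ranging over thresholds, define the *band*
$$\overline F_x(t)=\min_{t'\ge t}\max_{\vartheta\in\Theta(t')}\phi(x)^\top\vartheta,\qquad\underline F_x(t)=\max_{t'\le t}\min_{\vartheta\in\Theta(t')}\phi(x)^\top\vartheta,$$
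both clipped to $[0,1]$. Extend both as right-continuous step functions equal to $1$ for $t\ge H-h$.

**Quantile designs.** For each level $v\in\mathcal L$, run two scans of $\mathcal S\times\mathcal A$.

- The first lists pairs in decreasing order of the number of thresholds with $\overline F_x(t)\le v$.
- The second does the same for the condition $1-\underline F_x(t)\le v$.

Ties are broken by a fixed order. For every threshold, the pairs satisfying the condition form a prefix of the list. One scan therefore serves all thresholds at once.

> **Algorithm 1: BDRVI-Q**
>
> Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Start with the band $\underline F=0$, $\overline F=1$ on the thresholds.
> 2. Repeat $k$ times: compute the quantile design of the current band, collect in one batch a group at each pair kept by each scan, and recompute the band.
> 3. Set $\hat Q_h(x)=r_h(x)+\sigma(\overline F_x)$, choose $\hat\pi_h(s)\in\arg\max_a\hat Q_h(s,a)$, and set $\hat V_h(s)=\lfloor n\max_a\hat Q_h(s,a)\rfloor/n$.

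**Theorem 4.1** (Upper Bound). *Algorithm 1 uses $k$ batches per stage and $O(kd^2n\log^4(kdHn/\delta))$ queries per stage. In every linear MDP, with probability at least $1-\delta$,*
$$\operatorname{SubOpt}(\hat\pi)\le C\Big[\sqrt{H^3\log H/n}+H^2\omega(\eta_k(n))+H^2\,\Xi(n)\Big].$$

### 4.3 Minimax Optimality

Let $\bar\omega(p)=\min\{1,H\omega(p)\}$.

**Theorem 4.2** (Lower Bound). *Let $N\ge d^2$.*

*(a) If $d\ge6$ and $n=4N/d^2$, then*
$$\mathfrak R_\infty(N)\ge cH\sup_{1/n\le p\le1}\frac{\bar\omega(p)}{\sqrt{np}}.$$

*(b) If $d\ge3k+6$ and $n=144(k+1)^2N/d^2$, then*
$$\mathfrak R_k(N)\ge cH\,\bar\omega(\eta_k(n)).$$

The instance behind (b) has $k+1$ hidden vectors, acting at the scales $\eta_0,\dots,\eta_k$. Until one of them is learned, it creates enough noise to hide the next. We combine the van Trees method with Hardy's inequality to show that $k$ batches cannot reveal the last one.

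**Theorem 4.3** (Minimax Rate). *Let $D$ be regular, $\rho\ge0$, $d\ge3k+6$ and $N\ge d^2$. Define*
$$\Psi_k(n)=\min\big\{H,\ \sqrt{H^3/n}+H^2\omega(\eta_k(n))\big\}.$$
*Then $c\,\Psi_k(n_+)\le\mathfrak R_k(N)\le C\,\Psi_k(n_-)$, where*
$$n_+=\frac{144(k+1)^2N}{d^2},\qquad n_-=\max\Big\{4,\ \frac{cN}{kd^2\log^5(dHN)}\Big\}.$$
*For general $D$, the bound of Theorem 4.1, capped at $H$, is at most $C\sqrt H$ times the sum of the two bounds of Theorem 4.2 evaluated at the same $n$.*

For $\chi^2$ we have $\omega(p)=\min\{1,p+\sqrt{\rho p(1-p)}\}$. The number of samples per stage needed for accuracy $\varepsilon\le cH$ is therefore
$$\tilde\Theta\bigg(d^2\Big[\frac{H^3}{\varepsilon^2}+\Big(\frac{H^2}{\varepsilon}+\frac{\rho H^4}{\varepsilon^2}\Big)^{2^k/(2^k-1)}\Big]\bigg).$$

The theorem also determines how many batches are needed. Fix $H$ and a $\chi^2$ radius $\rho>0$, and let $3\log_2\log_2N+9\le d\le N^{1/3}$. If $k\ge\log_2\log_2n$, then $\eta_k\le2/n$. If $k\le(1-\epsilon)\log_2\log_2N$ for a fixed $\epsilon>0$, then $n\eta_k=n^{2^{-k}}$ exceeds every power of $\log N$. So $(1+o(1))\log_2\log_2N$ batches are necessary and sufficient to match full adaptivity up to logarithmic factors.

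The lower bounds use large action sets. We do not claim that the factor $d^2$ or the hierarchy persists when actions are few.

## 5 Extensions

### 5.1 Sharing Batches across Stages

Algorithm 1 waits for $\hat V_{h+1}$ before it samples stage $h$. The following *parallel schedule* uses only $k$ batches in total.

Start with $\hat Q^0=\hat V^0=0$ and trivial bands. For $i=1,\dots,k$, collect the quantile designs of all stages in one batch. Then perform a backward pass on all data collected so far. At stage $h$, this pass builds the band $\underline F^i,\overline F^i$ for $\hat V^i_{h+1}$ and sets
$$\hat Q^i_h(x)=\max\big\{\hat Q_h^{i-1}(x),\ r_h(x)+\sigma(\overline F^i_x)\big\}.$$
Define $\hat\pi^i$ and $\hat V^i$ as in Algorithm 1.

**Theorem 5.1.** *Suppose that*
$$8H\sum_{j=1}^{i-1}\omega(\eta_j)\,\omega(\eta_{i-j})\le\omega(\eta_i)\qquad\text{for }2\le i\le k.\tag{2}$$
*Then the parallel schedule satisfies, with probability at least $1-\delta$,*
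$$\operatorname{SubOpt}(\hat\pi^k)\le4H^2\big[\omega(\eta_k)+\Xi(n)+n^{-1/2}\big].$$

Condition (2) only asks for enough samples in the cases of the table. It holds for all large $n$ and all $k\le\lceil\log_2\log_2n\rceil$. For power laws this follows from $\eta_j\eta_{i-j}\le n^{-1/4}\eta_i$. For KL, the two sides of (2) are $O(k/\log^2n)$ and $\Theta(1/\log n)$.

For KL, adaptivity changes the leading constant, which we can compute.

**Theorem 5.2** (Exact Constant for KL). *Fix $H\ge2$, a KL radius $\rho>0$, and either $k<\infty$ and $d\ge3k+6$, or $k=\infty$ and $d\ge6$. Then*
$$\lim_{N\to\infty}\mathfrak R_k(N)\log N=\lim_{N\to\infty}\mathfrak R^{\rm tot}_k(N)\log N=\binom H2\frac{\rho}{1-2^{-k}}.$$

Accuracy $\varepsilon$ thus costs $\exp\big(\frac{(1+o(1))\rho H(H-1)}{2(1-2^{-k})\varepsilon}\big)$ samples. If a fully adaptive learner needs $N$ samples, then $k$ batches need $N^{2^k/(2^k-1)+o(1)}$.

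### 5.2 Beyond the Generative Model

Under *local access*, the learner may query only $s_1$ and states returned by earlier queries. It sees features and rewards only at those states.

We add a forward pass that builds a pool $\mathcal S_h$ of states for each stage. Let $\mathcal S_1=\{s_1\}$, and let $\mathcal C_h$ be the set kept by scanning $\mathcal S_h\times\mathcal A$ in the fixed order. This set is the design of the first batch of stage $h$. In that batch, draw $M'=\lceil CnK\log(nKH/\delta)\rceil$ extra successors of each pair in $\mathcal C_h$. These form $\mathcal S_{h+1}$ and are not used for estimation. Then run Algorithm 1 with its scans restricted to $\mathcal S_h\times\mathcal A$.

**Theorem 5.3.** *Theorem 4.1 holds for this local-access algorithm. Its computation consists of $\operatorname{poly}(d,H,N,|\mathcal A|)$ elementary operations, linear programs of polynomial size, and evaluations of $\sigma$ on at most $nH$ atoms. None of these counts depends on $|\mathcal S|$.*

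For an $f$-divergence, each evaluation of $\sigma$ is a convex program.

### 5.3 Soft State Aggregation

The instances of Theorem 4.2 use signed factors. Requiring nonnegative factors changes the answer, but only in low dimension.

**Theorem 5.4.** *Fix $H$, $k$ and a $\chi^2$ radius $\rho>0$. Restrict the nominal model to soft state aggregations of dimension $d=d(N)$.*

*(a) If $d=o(\log N)$, then one batch in total achieves expected suboptimality at most $N^{-1/2+o(1)}$.*

*(b) If $6(k+1)\lceil\log_2N\rceil+3\le d\le N^{o(1)}$, then the minimax suboptimality with $k$ batches is $N^{-(1-2^{-k})/2+o(1)}$ under either protocol.*

## A Proofs of Sections 3 and 4.1

**Proof of Lemma 4.1.** Take any pair with $D(P_0'\|P_0)\le\rho$ on any finite set. Since $\omega(0)=0$, data processing gives $P_0'\ll P_0$. Order the support of $P_0$ by decreasing likelihood ratio, and assign its points $z$ consecutive intervals $I_z\subseteq[0,1]$ of lengths $P_0(z)$. Let $\ell=P_0'(z)/P_0(z)$ on $I_z$, and put $g(u)=\int_0^u\ell$. Since $\ell$ is nonincreasing, $g$ is concave and $P_0'(E)\le g(P_0(E))$ for every $E$. Let $\mathcal G$ consist of all such $g$.

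Now fix $P$ and $V$. By the last inequality, every $P'$ in the ball satisfies $P'(V\le t)\le g(F(t))$ for all $t$ and some $g\in\mathcal G$.

Conversely, take $g$ built from $(P_0',P_0)$. Order the states by increasing $V$ and assign them consecutive intervals $J_s$ of lengths $P(s)$. The kernel $W(z,s)=|I_z\cap J_s|/|I_z|$ maps $P_0$ to $P$. Hence $P'=P_0'W$ lies in the ball, and $P'(V\le t)=g(F(t))$.

The formula follows from $\mathbb E_{P'}V=\int_0^\infty P'(V>t)\,dt$. The minimum is attained because the ball is compact. Taking $V$ to be an indicator gives $\omega=\sup_g g$. ∎

**Proof of Lemma 4.2.** For $t\ge1$ we have $f''(t)\ge f''(1)/t$. So $f$ is superlinear and Assumption 4.1 holds. Taylor's formula gives
$$D(\operatorname{Ber}(p+e)\|\operatorname{Ber}(p))=e^2\int_0^1(1-s)\Big[\frac{f''(1+se/p)}{p}+\frac{f''(1-se/(1-p))}{1-p}\Big]ds.\tag{3}$$
Take $1/n\le p<1$, $e=\omega(p)-p$ and $z=e/\sqrt{np(1-p)}$. Then $z\le1$ and $e/p\le nz$. Put $I=\int_0^1(1-s)f''(1+snz)\,ds$. Since $f''$ is nonincreasing, (3) gives $\rho\ge nz^2I$.

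Now apply (3) with $(p,e)$ replaced by $(1/n,z/4)$. Since $tf''(t)$ is nondecreasing, the bracket is at most
$$\Big[\frac{n(1+snz)}{1+snz/4}+\frac{1+snz}{1-1/n-sz/4}\Big]f''(1+snz)\le8n\,f''(1+snz).$$
The divergence is therefore at most $nz^2I/2\le\rho$. Hence $\omega(1/n)\ge z/4$. ∎

**Proof of Proposition 3.1.** Use three states: $s_1$, a good state $\mathsf g$ and a bad state $\mathsf b$. The reward is $1$ at $\mathsf g$ and $0$ elsewhere. The features are
$$\phi(s_1,i)=\tfrac12(e_i+e_3)\quad(i=1,2),\qquad\phi(\mathsf b,\cdot)=e_3,\qquad\phi(\mathsf g,\cdot)=e_4.$$
Factor 3 is the point mass at $\mathsf b$, and the other factors are the point mass at $\mathsf g$, with one exception. In model $i\in\{1,2\}$, factor $i$ of stage 1 puts mass $\gamma=1/(2\sqrt N)$ on $\mathsf b$.

Playing action $i$ in model $i$ loses $(H-1)\omega(\gamma)/2$. An informative query compares $\operatorname{Ber}(1/2)$ with $\operatorname{Ber}((1+\gamma)/2)$, whose KL divergence is at most $\gamma^2$ in either direction. By the chain rule and Pinsker's inequality, the two transcripts are within total variation $1/2$. The learner therefore errs with probability at least $1/4$ in one model. Finally, $\omega(\gamma)\ge\omega(N^{-1/2})/2$. ∎

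## B Proof of Theorem 4.1

**Lemma B.1.** *A scan keeps at most $\kappa$ pairs. Every pair in a prefix of the list is covered by the kept pairs of that prefix.*

*Proof.* A set covers its own elements, and enlarging a set preserves covering. This proves the second claim.

Each kept pair at least doubles $\det\Lambda_{\mathcal C}$. If $zd$ pairs are kept, bounding the determinant by the trace gives
$$2^z\le1+z/\lambda\le2^{1+z/2}/\lambda.$$
Thus $z\le2\log_2(2/\lambda)$. ∎

Each stage therefore uses at most $K$ groups and $KM$ queries, which is the stated count.

Let $\mathcal E$ be the event that $|\arcsin\sqrt{\hat F_y(t)}-\arcsin\sqrt{F_y(t)}|\le\beta$ for all stages, groups and thresholds. If two Bernoulli parameters differ by $\Delta$ on this arcsine scale, their Bhattacharyya coefficient is $\cos\Delta$. Their KL divergence is then at least $-2\log\cos\Delta\ge\Delta^2$.

The function $\hat V_{h+1}$ is determined by data of later stages. Given those data and the earlier groups, the answers in a new group are i.i.d. By the Chernoff bound, each inequality in $\mathcal E$ fails with probability at most $2e^{-M\beta^2}$. A union bound gives $\mathbb P(\mathcal E^c)\le\delta/(2k)$.

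We work on $\mathcal E$. There, $\vartheta^*(t)=\psi_h(\{\hat V_{h+1}\le t\})$ belongs to $\Theta(t)$. Since $F_x$ is nondecreasing, every band is *valid*, meaning that $\underline F_x\le F_x\le\overline F_x$ for all $x$.

**Lemma B.2.** *Suppose $x$ is covered by a set $\mathcal C$ of at most $\kappa$ sampled pairs, each with $\min\{F_y(t),1-F_y(t)\}\le v$. Then*
$$\overline F_x(t)-\underline F_x(t)\le\tfrac14\sqrt{v/n}+\tfrac1{4n}.$$

*Proof.* Take $\vartheta\in\Theta(t)$ and put $z=\vartheta-\vartheta^*(t)$, so that $\|z\|_2\le2d$. For $y\in\mathcal C$, the numbers $\phi(y)^\top\vartheta$ and $F_y(t)$ differ by at most $2\beta$ on the arcsine scale. Taylor's formula for $\sin^2$ gives $|\phi(y)^\top z|\le4\beta\sqrt v+4\beta^2$. Hence
$$|\phi(x)^\top z|\le\|z\|_{\Lambda_{\mathcal C}}\le\sqrt\kappa\,(4\beta\sqrt v+4\beta^2)+2d\sqrt\lambda\le\tfrac18\sqrt{v/n}+\tfrac1{8n}.\qquad∎$$

Call a pair $x$ *served* if the following holds for every scan of the stage and every threshold. Whenever $x$ satisfies the scan's condition, it is covered by the pairs kept in that scan that satisfy the same condition. Here the condition is $\overline F_x(t)\le v$ or $1-\underline F_x(t)\le v$, for the band used by the scan. By Lemma B.1, every scanned pair is served.

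**Lemma B.3.** *If $x$ is served, then after $i$ batches*
$$\overline F_x(t)-\underline F_x(t)\le\sqrt{F_x(t)(1-F_x(t))/n}+\eta_i.$$

*Proof.* Let $u=\min\{F_x(t),1-F_x(t)\}$, and let $w_i$ be the width after $i$ batches. Since $u\le2F_x(t)(1-F_x(t))$, it suffices to prove $w_i\le\frac12\sqrt{u/n}+\eta_i$. This holds for $i=0$.

Before batch $i$, one of $\overline F_x(t)$ and $1-\underline F_x(t)$ is at most $u+w_{i-1}$. By induction and $\eta_{i-1}\ge1/n$, this is at most $\frac54(u+\eta_{i-1})$. Round that quantity up to a level $v\in\mathcal L$. Then
$$v\le\max\{2(u+w_{i-1}),\,1/n\}\le4(u+\eta_{i-1}).$$
Since $x$ is served and the band is valid, Lemma B.2 applies with this $v$ after batch $i$. It gives $w_i\le\frac12\sqrt{u/n}+\frac12\eta_i+\frac1{4n}$. ∎

**Lemma B.4.** *Suppose all final bands are valid, and let $\eta\in[1/n,1]$. Suppose there are sets $\mathcal U_h\subseteq\mathcal S$, with $s_1\in\mathcal U_1$ and $\mathcal U_{H+1}=\mathcal S$, such that for all $x\in\mathcal U_h\times\mathcal A$,*
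$$\overline F_x-F_x\le\sqrt{F_x(1-F_x)/n}+\eta,\qquad P_h(\mathcal U_{h+1}^c\mid x)\le2/n.$$
*Then $\operatorname{SubOpt}(\hat\pi)\le C\big[\sqrt{H^3\log H/n}+H^2\omega(\eta)+H^2\Xi(n)\big]$.*

*Proof.* Write $\Xi=\Xi(n)$. We may assume $n\ge H\log H$, since the claim is otherwise trivial.

Validity and Lemma 4.1 give $\sigma(\overline F_x)\le\sigma(F_x)$. Backward induction then gives $\hat V_h\le V_h^{\hat\pi}$. Define
$$\iota_h(x)=\sigma(F_x)-\sigma(\overline F_x)+1/n.$$
Let $P'_h(\cdot\mid x)$ be the worst-case distribution for $\hat V_{h+1}$ from Lemma 4.1. Let $G$ and $\nu_h(x)$ be the distribution function and variance of $\hat V_{h+1}$ under it. Then $F_x\le G\le\omega\circ F_x$.

**Step 1: one threshold.** Let $x\in\mathcal U_h\times\mathcal A$, $p=F_x(t)$, $q=\overline F_x(t)>0$ and $g\in\mathcal G$. The function $g(u)-u$ is concave and vanishes at zero, so
$$g(q)-g(p)\le(q-p)+\frac{q-p}{q}\,(\omega(q)-q).$$
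If $q\le\eta$, the last term is at most $\omega(\eta)$. Otherwise $(q-p)/q\le(nq)^{-1/2}+\eta/q$, and the term is at most $\Xi+\omega(\eta)$.

We next pass from the nominal variance to the worst-case variance:
$$\sqrt{p(1-p)/n}\le\sqrt{2G(t)(1-G(t))/n}+2\Xi+1/n.$$
This is clear if $p<1/n$. If $G(t)-p\le(1-p)/2$, it follows from $G(t)(1-G(t))\ge p(1-p)/2$. In the remaining case, $\omega(p)-p>p(1-p)/2$, so the left side is at most $2\Xi$.

**Step 2: integration.** Let $\mu$ be the mean of $G$. Integrating the two tails gives $\int|t-\mu|\,G(1-G)\,dt\le\nu_h(x)/2$. The region $|t-\mu|<1$ contributes at most $1$ to $\int\sqrt{G(1-G)}\,dt$. By Cauchy–Schwarz, the rest contributes at most $\sqrt{\nu_h(x)\log H}$. Lemma 4.1 and Step 1 now give
$$\iota_h(x)\le\sqrt{2/n}\,\big(1+\sqrt{\nu_h(x)\log H}\big)+4H(\omega(\eta)+\Xi).\tag{4}$$

**Step 3: summation.** Run $\pi^*$ under $P'$. Let $\tau$ be the first $h$ with $s_h\notin\mathcal U_h$, or $H+1$ if there is none. Then $\mathbb P(\tau\le H)\le H\omega(2/n)\le2H\omega(\eta)$. Along this trajectory,
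$$V_h^*(s_h)\le r_h+\mathbb E[V_{h+1}^*\mid s_h],\qquad\hat V_h(s_h)\ge r_h+\mathbb E[\hat V_{h+1}\mid s_h]-\iota_h.$$
With $X=\mathbb E\sum_{h<\tau}\iota_h$, summing gives $\operatorname{SubOpt}(\hat\pi)\le X+2H^2\omega(\eta)$.

Put $Y_h=H-\hat V_h(s_h)\in[0,H]$. Since $Y_h\le\mathbb E[Y_{h+1}\mid s_h]+\iota_h$, we have
$$\nu_h\le\mathbb E[Y_{h+1}^2\mid s_h]-Y_h^2+2H\iota_h.$$
Thus $\mathbb E\sum_{h<\tau}\nu_h\le H^2+2HX$. By (4) and Cauchy–Schwarz,
$$X\le H\sqrt{2/n}+\sqrt{2H^3\log H/n}+\sqrt{4H^2X\log H/n}+4H^2(\omega(\eta)+\Xi).$$
The third term is at most $X/2+2H^2\log H/n$. Rearranging and using $n\ge H\log H$ proves the lemma. ∎

Theorem 4.1 follows from Lemmas B.3 and B.4 with $\mathcal U_h=\mathcal S$ and $\eta=\eta_k$. ∎

## C Proofs of Theorems 4.2 and 4.3

### C.1 The Hard Instances

There are two states. The initial state $\mathsf g$ has reward $1$, and the absorbing state $\mathsf b$ has reward $0$. In this appendix, $x=(x_0,\dots,x_\ell)$ denotes an action. Actions range over a finite grid in the cube $([-1,1]^m)^{\ell+1}$, where $m\ge3$.

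Choose $p_\circ\ge0$ and $a_0,\dots,a_\ell>0$ with $p_\circ+\sum_ja_j\le1/2$. For $\theta$ in the cube, put
$$p_\theta(x)=p_\circ+\sum_{j=0}^\ell\frac{a_j}{4m}\|x_j-\theta_j\|^2\le\frac12.$$
Fix $1\le B\le H-1$. At stage $h\le B$, action $x$ moves $\mathsf g$ to $\mathsf b$ with probability $p_{\theta^h}(x)$. At later stages, $\mathsf g$ is absorbing.

This is a linear MDP whenever $d\ge m(\ell+1)+3$. Up to padding with zeros, take $\phi(\mathsf b,x)=(0,\dots,0,1)$ and
$$\phi(\mathsf g,x)=\tfrac1{\sqrt2}\Big(1,\ \big(\sqrt{a_j/m}\,x_j\big)_j,\ \textstyle\sum_ja_j\|x_j\|^2/m,\ 0\Big).$$
For $h\le B$ and $\theta=\theta^h$, take
$$\psi_h(\mathsf b)=\Big(\sqrt2\,p_\theta(0),\ \big(-\sqrt{a_j/(2m)}\,\theta_j\big)_j,\ \tfrac{\sqrt2}4,\ 1\Big).$$
For $h>B$, take $\psi_h(\mathsf b)=(0,\dots,0,1)$. At all stages, $\psi_h(\mathcal S)=(\sqrt2,0,\dots,0,1)$. Then $\|\phi\|\le1$ and $\|\psi_h(E)\|^2\le3$.

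We draw all coordinates of all $\theta^h$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. We use two parameter settings.

- **Setting (a), any adaptivity.** Take $\ell=0$, $p_\circ\le1/4$, $n\ge\max\{4,N/m^2\}$ and $a_0=\max\{1/n,\sqrt{p_\circ/n}\}$.
- **Setting (b), $k$ batches per stage.** Take $\ell=k$, $p_\circ=0$, $n\ge\max\{k^2,4N/(m-2)^2\}$ and $a_j=\eta_j(n)/4$.

Both satisfy $p_\circ+\sum_ja_j\le1/2$.

### C.2 The Last Vector Stays Hidden

**Lemma C.1.** *In either setting, let $h\le B$ and $\hat x\sim\hat\pi_h(\cdot\mid\mathsf g)$. For every $z>0$,*
$$\mathbb P\big(p_{\theta^h}(\hat x)<p_\circ+za_\ell\big)\le720z.$$

*Proof.* Write $\theta=\theta^h$. Collect into a *seed* the learner's randomness, the randomness used to draw $\hat x$, and the parameters and pre-drawn answers of all other stages. The seed is independent of $\theta$. Queries at $\mathsf b$ carry no information and can be ignored.

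Let $Y$ consist of the stage-$h$ answers in some initial batches, or of all stage-$h$ answers. Given the seed, the joint density of $(\theta,Y)$ is the prior times a finite product of Bernoulli likelihoods. It is smooth in $\theta$, positive almost everywhere, and zero on the boundary of the cube.

Let $S$ be the gradient of its logarithm with respect to $\theta_j$, and let $J=\mathbb E\|S\|^2$. The scores of successive answers are martingale differences. As in the van Trees method (Gill and Levit, 1995), this gives
$$J=\pi^2m+\mathbb E\sum_{\text{queries }x\text{ in }Y}\frac{\|\nabla_{\theta_j}p_\theta(x)\|^2}{p_\theta(x)(1-p_\theta(x))}.\tag{5}$$

We claim that every $\chi\in\mathbb R^m$ determined by the seed and $Y$ satisfies the Hardy inequality
$$\mathbb E\|\theta_j-\chi\|^{-2}\le J/(m-2)^2.\tag{6}$$
For $\epsilon>0$, let $R=\|\theta_j-\chi\|^2+\epsilon$ and $v=(\theta_j-\chi)/R$. Then $\operatorname{div}_{\theta_j}v\ge(m-2)/R$ and $\|v\|^2\le1/R$. Integration by parts gives
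$$(m-2)\,\mathbb ER^{-1}\le-\mathbb E\langle v,S\rangle\le\sqrt{J\,\mathbb ER^{-1}}.$$
Rearranging and letting $\epsilon\to0$ proves (6).

*Setting (a).* Let $Y$ contain all answers. We have $\|\nabla p_\theta\|^2=a_0(p_\theta-p_\circ)/m$. Each summand in (5) is therefore at most
$$\frac{2a_0^2}{m(a_0+p_\circ)}\le\frac2{mn}.$$
Hence $J\le(\pi^2+2)m\le2\pi^2m$.

*Setting (b).* Let $J_j$ be the value of (5) for $\theta_j$ and the first $j$ batches, so that $J_0=\pi^2m$. For $j\ge1$,
$$\|\nabla_{\theta_j}p_\theta(x)\|^2\le\frac{a_j^2}m,\qquad p_\theta(x)\ge\frac{a_{j-1}}{4m}\|x_{j-1}-\theta_{j-1}\|^2.$$
Each summand in (5) is thus at most
$$\frac{8a_j^2}{a_{j-1}}\|x_{j-1}-\theta_{j-1}\|^{-2}=\frac2n\|x_{j-1}-\theta_{j-1}\|^{-2}.$$
Pad the list of queries in the first $j$ batches to length $N$ with a fixed action. This list is determined by the seed and the answers of the first $j-1$ batches. Applying (6) to $\theta_{j-1}$ gives
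$$J_j\le\pi^2m+\frac{2N}{n(m-2)^2}J_{j-1}\le\pi^2m+\tfrac12J_{j-1}.$$
Hence $J_k\le2\pi^2m$.

In both settings, (6) now gives
$$\mathbb E\frac{4m}{\|\hat x_\ell-\theta_\ell\|^2}\le\frac{8\pi^2m^2}{(m-2)^2}<720.$$
Markov's inequality completes the proof. ∎

### C.3 From Failure Probabilities to Suboptimality

Let $u_h=\mathbb E_{x\sim\pi_h(\cdot|\mathsf g)}\,\omega(p_{\theta^h}(x))$ for $h\le B$, and $u_h=0$ otherwise. The robust value of $\pi$ is
$$\mathcal V(u)=\sum_{t=1}^H\prod_{h<t}(1-u_h).$$
Fix $0<z<1/720$ and $0<\gamma\le za_\ell$. Put $u_-=\omega(p_\circ)$ and $u_+=\omega(p_\circ+\gamma)$.

The function $\mathcal V$ is nonincreasing in each coordinate. On $[u_-,u_+]^B$ it satisfies $-\partial_h\mathcal V\ge(H-h)(1-u_+)^{B-1}$. For the learned policy, $u_h\ge u_-$ always. Jensen's inequality and Lemma C.1 give
$$\mathbb E\min\{u_h,u_+\}-u_-\ge(1-720z)(u_+-u_-).$$
Let $\xi=\sup_\theta\min_xp_\theta(x)-p_\circ$ be the error due to the grid. The optimal policy has $u_h\le\omega(p_\circ+\xi)$. Comparing both policies with the vector $(u_-,\dots,u_-)$ yields
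$$\mathbb E\operatorname{SubOpt}(\hat\pi)\ge(1-720z)(1-u_+)^{B-1}(u_+-u_-)\sum_{h=1}^B(H-h)-H^2\big(\omega(p_\circ+\xi)-u_-\big).\tag{7}$$
The last term vanishes as the grid is refined, because $\omega$ is continuous.

Now set $z=1/1440$. For any $p\in[p_\circ+\gamma,1]$, choose
$$B=\max\big\{1,\lfloor\tfrac12\min\{H,1/\omega(p)\}\rfloor\big\}.$$
Then $(1-u_+)^{B-1}\ge1/2$ and $\sum_{h\le B}(H-h)\ge\frac H8\min\{H,1/\omega(p)\}$. By (7), the minimax suboptimality is at least
$$\frac H{32}\,\bar\omega(p)\,\frac{\omega(p_\circ+\gamma)-\omega(p_\circ)}{\omega(p)}.\tag{8}$$

**Proof of Theorem 4.2(a).** Take $m=d-3\ge d/2$, so that setting (a) applies. Fix $p\in[1/n,1/4]$. Let $I=\lceil3\sqrt{np}/z\rceil$ and $q_i=(i/I)^2p$ for $0\le i\le I$. Then
$$q_{i+1}-q_i\le\frac{2z}3\sqrt{q_i/n}+\frac{z^2}{9n}\le z\max\{1/n,\sqrt{q_i/n}\}.$$
The increments $\omega(q_{i+1})-\omega(q_i)$ sum to $\omega(p)$, so one of them is at least $\omega(p)/I$. Apply (8) with $p_\circ=q_i$ and $\gamma=q_{i+1}-q_i$ for that index. This gives $cH\bar\omega(p)/\sqrt{np}$. For $p>1/4$, use $\bar\omega(p)\le4\bar\omega(1/4)$. ∎

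**Proof of Theorem 4.2(b).** Take $m=\lfloor(d-3)/(k+1)\rfloor\ge3$. Then $m-2\ge m/3\ge d/(6(k+1))$, so setting (b) applies. Use (8) with $p=\gamma=z\eta_k/4$, and note that $\bar\omega(\gamma)\ge\frac z4\bar\omega(\eta_k)$. ∎

**Proof of Theorem 4.3.** Taking $p=\max\{1/H,1/n\}$ in Theorem 4.2(a) gives $c\min\{H,\sqrt{H^3/n}\}$. Together with part (b), this proves the lower bound.

The upper bound is trivial if $n_-=4$. Otherwise, apply Theorem 4.1 with $n=\lceil n_-\log(eH)\rceil$ and $\delta=1/N$, which fits the query budget. Lemma 4.2 absorbs the term $\Xi(n)$.

For general $D$, define
$$\Upsilon(n)=\sup_{1/n\le p\le1}\frac{\omega(p)}{\sqrt{np}}.\tag{9}$$
Splitting at $p=1/2$ shows that $\Xi(n)\le\sqrt2\,\Upsilon(n)$. It remains to compare $\min\{H,H^2\omega(p)/\sqrt{np}\}$ with Theorem 4.2(a).

If $H\omega(p)\le1$, that theorem gives this term directly. Otherwise, take $p'=\max\{1/n,\ p/(H\omega(p))\}$. Then $\bar\omega(p')=1$, and
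$$H/\sqrt{np'}\ge\min\big\{H,\ H^{3/2}\omega(p)/\sqrt{np}\big\}.\qquad∎$$

## D Proofs of Section 5

### D.1 Proof of Theorem 5.1

The functions $\hat V^1_{h+1},\dots,\hat V^k_{h+1}$ are determined by data of stages after $h$. Conditioning on those data and taking a union bound, the event $\mathcal E$ holds for all $k$ of them with probability at least $1-\delta/2$.

On this event all bands are valid. Monotonicity of $\sigma$ and induction on $i$ give $\hat Q_h^i\le r_h+\sigma_{P_h}(\hat V^i_{h+1})$. Hence
$$\hat V^{i-1}\le\hat V^i\le V^{\hat\pi^i}\le V^*.$$
Put $\epsilon_i=\max_h\|V_h^*-\hat V_h^i\|_\infty$, so that $\epsilon_0\le H$.

**Step 1: the width.** Fix $h,x,t$. Let $F^i$ be the distribution function of $\hat V^i_{h+1}$ under $P_h(\cdot\mid x)$. Let $w_i=\overline F^i(t)-F^i(t)$, so that $w_0=0$. Define $c_j(p)=(1+np)^{2^{-j}}/n$. We claim that
$$w_i\le b_i:=\max_{1\le j\le i}c_j(F^{i-j}(t)).\tag{10}$$
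Since $F^i\le F^{i-1}\le\overline F^{i-1}$ at every pair, batch $i$ allows us to apply Lemma B.2 with $v\le\max\{2\overline F^{i-1}(t),1/n\}$. With $b_0=0$, we have $(nb_i)^2=\max\{1+nF^{i-1}(t),\ nb_{i-1}\}$. By induction, $nv\le4(nb_i)^2$. Lemma B.2 gives $w_i\le b_i/2+1/(4n)\le b_i$.

**Step 2: outdated value functions.** Put $p=F^i(t)$ and $p_j=F^i(t+\epsilon_{i-j})$. Then $F^{i-j}(t)\le p_j$. Extend $g\in\mathcal G$ by the value $1$ beyond $1$. Concavity gives
$$g(p+c_j(p_j))-g(p+c_j(p))\le g(c_j(p_j))-g(c_j(p))=:\Delta_j(t).$$
Using (10) and $c_j\le c_1$, we obtain
$$g(\overline F^i(t))-g(p)\le\big[g(p+c_1(p))-g(p)\big]+\sum_{j=1}^i\Delta_j(t).\tag{11}$$

The function $t\mapsto g(c_j(F^i(t)))$ is nondecreasing and takes values in $[0,2\omega(\eta_j)]$. The quantity $\Delta_j$ is its increment over a shift of $\epsilon_{i-j}$. Therefore
$$\int_0^\infty\Delta_j(t)\,dt\le2\omega(\eta_j)\,\epsilon_{i-j}.$$
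For the bracket in (11), let $q=\min\{1,p+c_1(p)\}\ge1/n$. Then $q-p\le2\sqrt{q/n}$. By concavity, the bracket is at most $\omega(q)(q-p)/q\le2\Upsilon$, where $\Upsilon=\Upsilon(n)$ is defined in (9).

**Step 3: the recursion.** The operator $\sigma_P$ is nonexpansive in the supremum norm. Integrating (11), adding the rounding error and summing over stages gives
$$\epsilon_i\le3H^2\Upsilon+2H\sum_{j=1}^i\omega(\eta_j)\,\epsilon_{i-j}.$$
Condition (2) implies $8H\sum_{j<i}\omega(\eta_j)\le1$. Suppose that $\epsilon_l\le4H^2(\Upsilon+\omega(\eta_l))$ for $1\le l<i$. Then
$$\epsilon_i\le3H^2\Upsilon+2H^2\omega(\eta_i)+H^2\big(\Upsilon+\omega(\eta_i)\big),$$
which closes the induction. Finally, $\Upsilon\le\Xi(n)+n^{-1/2}$. ∎

### D.2 Proof of Theorem 5.2

As $p,q\to0$, the Bernoulli KL divergence is $q\log(1/p)+o(1)$. Hence $\omega(p)\sim\rho/\log(1/p)$.

**Lower bound.** Use (7) with $B=H-1$, $p_\circ=0$, $z=1/\log N$, $\gamma=za_\ell$ and $\xi\to0$. Choose $m,n$ as in Theorem 4.2(b) for finite $k$, and as in Theorem 4.2(a) for $k=\infty$. In both cases, $\log(1/\gamma)\sim(1-2^{-k})\log N$. Since $\sum_{h<H}(H-h)=\binom H2$, the lower bound follows.

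**Upper bound.** Run the parallel schedule with $\delta=1/N$ and $n=N^{1-o(1)}$. For the case $k=\infty$, replace $k$ by $\lceil\log_2\log_2n\rceil$. Appendix D.1 and Lemma 4.2 give $\epsilon_i=O(1/\log n)$ uniformly over $1\le i\le k$.

In the last pass, bound the term $j=k$ of (10) by $c_k(1)\le2\eta_k$. The argument for (11) then gives
$$g(\overline F^k(t))-g(p)\le\big[g(q)-g(p)\big]+\sum_{j<k}\Delta_j(t),\qquad q=p+\sqrt{p/n}+2\eta_k.$$
The sum integrates to $O(k/\log^2n)$. If $q\le\eta_k\log^4n$, the bracket is at most $\omega(\eta_k\log^4n)\sim\omega(\eta_k)$. Otherwise it is at most $(q-p)/q\le3/\log^2n$.

Stage $h$ therefore contributes at most $(H-h+o(1))\,\omega(\eta_k)$. Summing over $h$ proves the theorem. ∎

### D.3 Proof of Theorem 5.3

The pools depend only on the extra draws. Conditioning on the pools, the bound $\mathbb P(\mathcal E^c)\le\delta/2$ is unchanged.

For $h<H$, let $\mathcal U_h$ be the set of states all of whose actions are served at stage $h$. Put $\mathcal U_H=\mathcal U_{H+1}=\mathcal S$. Lemma B.1 gives $\mathcal S_h\subseteq\mathcal U_h$, and Lemma B.3 gives the width condition of Lemma B.4. We verify its other condition by sample compression (Littlestone and Warmuth, 1986).

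Fix $h\le H-2$. For every stage after $h$, pre-draw independent answers for each batch, scan and pair, and pre-draw the extra successors of each pair. Condition on these tables and on $\mathcal C_h$. Then $\mathcal U_{h+1}=\Gamma(\mathcal S_{h+1})$ for a deterministic map $\Gamma$.

Delete from $\mathcal S_{h+1}$ every state none of whose pairs was kept by any scan. This leaves $\mathcal C_{h+1}$ unchanged, and hence all later stages. By induction over batches, it also leaves every kept set and band of stage $h+1$ unchanged. So $\mathcal U_{h+1}$ equals $\Gamma$ applied to at most $K$ of the extra draws.

Fix a set of at most $K$ draw indices, condition on those draws, and let $U$ be the resulting value of $\Gamma$. If $\sum_{y\in\mathcal C_h}P_h(U^c\mid y)>1/n$, then the remaining draws all fall in $U$ with probability at most $e^{-(M'-K)/n}$. There are at most $(\kappa M'+1)^K$ index sets, and all draws do fall in $\mathcal U_{h+1}$. With the constant in $M'$ large enough, we conclude that with probability at least $1-\delta/2$,
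$$\sum_{y\in\mathcal C_h}P_h(\mathcal U_{h+1}^c\mid y)\le1/n\qquad\text{for all }h.$$

A served pair $x$ is covered by $\mathcal C_h$, by the first batch at level $v=1$. Therefore
$$P_h(\mathcal U_{h+1}^c\mid x)\le\|\psi_h(\mathcal U_{h+1}^c)\|_{\Lambda_{\mathcal C_h}}\le1/n+\sqrt{\lambda d}\le2/n.$$
Lemma B.4 now applies.

The extra $\kappa M'$ queries fit the stated budget. Each pool has at most $N$ states. Evaluating a band at one pair takes at most $2nH$ linear programs over the stored polytopes, without recursion to later stages. This gives the computational claim. ∎

### D.4 Proof of Theorem 5.4

**(a)** Cover $[0,1]$ by the bins $[0,1/n]$ and $(e^{jd}/n,\ e^{(j+1)d}/n]$ for $j\ge0$. Put two pairs in the same *cell* if their features lie in the same bin in every coordinate. There are at most $(2+\log n/d)^d$ cells.

Since the factors are probability distributions, pairs $x,y$ in one cell satisfy
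$$P_h(E\mid y)\le e^d\big(P_h(E\mid x)+1/n\big)\qquad\text{for every }E.\tag{12}$$
Compute $\lambda,\kappa,\beta$ with $e^dn$ in place of $n$, and let $K$ be $\kappa$ times the number of cells. Scan each cell. In a single batch, collect a group at every kept pair for every stage. Then compute bands and values backward as in Algorithm 1.

Let $u=\min\{F_x(t),1-F_x(t)\}$. By (12), Lemma B.2 applies with $v=e^d(u+1/n)$ and with $e^dn$ in place of $n$. It gives width at most $\sqrt{F_x(1-F_x)/n}+1/n$. Lemmas B.4 and 4.2 then give suboptimality $O(n^{-1/2})$.

Take $\delta=1/N$. If $d=o(\log n)$, both $e^d$ and the number of cells are $n^{o(1)}$. Thus $n=\lfloor N^{1-\epsilon}\rfloor$ fits the budget for every fixed $\epsilon\in(0,1)$ and large $N$.

**(b)** The upper bound follows from Theorem 5.1 and Lemma 4.2. For the lower bound, use setting (b) of Appendix C with $m=3$, $n=4N$ and $B=1$. We rewrite this instance with nonnegative factors, using the folding idea behind the factorization of distance matrices by Hrubeš (2012).

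Let $T(s)=2|s|-1$ on $[-1,1]$, and write $s^{(l)}=T^l(s)$ and $s_\pm=\max\{\pm s,0\}$. We have
$$(s-t)^2=\tfrac14\big(T(s)-T(t)\big)^2+4(s_+t_-+s_-t_+).$$
Iterating $L=\lceil\log_2N\rceil$ times gives
$$(s-t)^2=\sum_{l=0}^{L-1}4^{1-l}\big(s^{(l)}_+t^{(l)}_-+s^{(l)}_-t^{(l)}_+\big)+4^{-L}\big(s^{(L)}-t^{(L)}\big)^2.\tag{13}$$
Restrict each action coordinate to the grid $\{s:s^{(L)}=1\}$. This grid contains $\pm1$ and has spacing $2^{2-L}$, so $\xi\le4^{-L}\le N^{-2}$.

Apply (13) to each coordinate $(j,i)$ of $x$ and $\theta$, and use the following factors at stage 1.

- For each $j,i,l$ and each sign, one factor has feature $\frac{a_j}m4^{-l}(x_{j,i}^{(l)})_\pm$ at $(\mathsf g,x)$ and puts mass $(\theta_{j,i}^{(l)})_\mp$ on $\mathsf b$. These features sum to at most $2/3$.
- The remainders in (13) contribute to $p_\theta(x)$ a number $R_\theta\in[0,4^{-L}]$ that does not depend on $x$. One factor has feature $1/3$ at $\mathsf g$ and puts mass $3R_\theta$ on $\mathsf b$.
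- The point mass at $\mathsf g$ receives the remaining feature weight at $\mathsf g$.
- The point mass at $\mathsf b$ receives all the feature weight at $\mathsf b$.

At later stages, every factor but the last is the point mass at $\mathsf g$. This represents the same MDP as a soft state aggregation with $6(k+1)L+3$ factors, and the features do not depend on $\theta$.

Finally, (7) with $z=1/1440$ and $\gamma=za_k$ gives
$$\mathbb E\operatorname{SubOpt}(\hat\pi)\ge c\,\omega(\eta_k(4N))-H^2\omega(N^{-2}).$$
For $\chi^2$, the right side is of order $N^{-(1-2^{-k})/2}$. ∎
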